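\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\grad}{\mathsf{grad}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\lo}{\underline{v}}
\newcommand{\hi}{\overline{v}}
\newcommand{\opt}{\alpha^{\star}}
\newcommand{\lip}[1]{\left\|\grad[#1]\right\|_{\infty}}

\title{Lipschitz Learning on Graphs without Steepest-Path Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kyng, Rao, Sachdeva and Spielman proved that a function given on some
vertices of a weighted graph has a unique absolutely minimal Lipschitz
extension, computable in expected time $O(n(m+n\log n))$, and that a
minimal Lipschitz extension is computable in expected time
$O(m+n\log n)$. We give a short proof with the same bounds. It uses two
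observations. First, the optimal Lipschitz constant alone determines the
value at some unlabeled vertex. This yields existence, uniqueness and
correctness together, with no need to find a path or to compare one
iteration with the next. Second, the search for that constant needs no
recursive subroutine for stars, because a running maximum in random order
costs no more than Dijkstra's algorithm. The proof also covers directed
graphs.
\end{abstract}

\section{Introduction}

Let $G=(V,E,\ell)$ be an undirected graph with $n$ vertices, $m$ edges
and positive edge lengths. Let $v_0:T\to\mathbb R$ be given on a set
$T\subseteq V$ that meets every connected component. An extension
$v:V\to\mathbb R$ of $v_0$ is an \emph{inf-minimizer}, or minimal
Lipschitz extension, if the largest of the numbers
\[
  |v(x)-v(y)|\,/\,\ell(x,y), \qquad (x,y)\in E,
\]
is as small as possible. It is a \emph{lex-minimizer}, or absolutely
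minimal Lipschitz extension, if the list of these numbers, sorted in
non-increasing order, is lexicographically least.

The main result of \citet{KRSS}, a paper we refer to as KRSS, is the
following. It combines their Theorem~3.3, Corollary~4.5 and Theorem~4.6.

\begin{theorem}\label{thm:main}
For every such $(G,v_0)$, an inf-minimizer can be computed in expected
time $O(m+n\log n)$. There is exactly one lex-minimizer, and it can be
computed in expected time $O(n(m+n\log n))$.
\end{theorem}

The outputs are always exact, and only the running time is random.
Arithmetic operations, comparisons and random choices have unit cost.

\subsection{Contributions}

We prove Theorem~\ref{thm:main} assuming only the running time of
Dijkstra's algorithm. The theorem is not new. The contribution is the
removal of the following parts of its proof.

\begin{description}
\item[Analysis of a sequence of paths:]
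KRSS repeatedly interpolate along a steepest path. They splice paths from
consecutive iterations to show that the slopes never increase, and then
compare the output with a competitor at the first iteration where the two
disagree (their Lemmas~A.3 and~A.4). We reason about one iteration only.
All inf-minimizers agree at some unlabeled vertex, so labeling that vertex
leaves the set of lex-minimizers unchanged (Section~\ref{sec:basic}).

\item[The subroutines for steepest paths:]
KRSS find a steepest path using three nested procedures: a recursion on
subgraphs, a search through one vertex that treats labeled and unlabeled
vertices separately, and a second recursion that prunes a star from above
and below. We need only a number, and we replace the inner two procedures
by a single pass with a one-sided test (Section~\ref{sec:scan}). The pass
is slower than their star algorithm by a logarithmic factor, which is
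absorbed by the shortest-path computation that precedes it.

\item[Separate control of edges and vertices:]
The outer search of KRSS uses three pivots per round, so that both the
edge set and the vertex set shrink. We use one pivot, drawn in proportion
to its share of the running time (Section~\ref{sec:slope}).
\end{description}

The correctness of their path-fixing algorithm is a special case of
Theorem~\ref{thm:rounds} below. In Section~\ref{sec:directed} we also
obtain their two structural theorems for directed graphs. We do not
revisit their results on stability and regularization.

\subsection{Relation to Prior Work}

The closest work is KRSS itself. We keep their notion of the pressure of a
vertex, their test~\eqref{eq:prune} for high pressure, and their idea of
discarding all vertices whose pressure is at most that of a random pivot.
\citet{KRS} use the KRSS algorithm for isotonic regression on directed
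acyclic graphs. Finding a maximum in random order, with a cheap test
guarding an expensive evaluation, is a standard device. It is the starting
point of the optimization technique of \citet{Chan}.

The largest and smallest Lipschitz extensions are due to \citet{McShane}
and \citet{Whitney}, and \citet{Aronsson} studied the set on which they
coincide in Euclidean space. Solving a minimax problem, freezing what all
of its solutions share, and repeating is the construction of strict
Chebyshev approximations by \citet{Rice}. Section~\ref{sec:basic} combines
these classical ideas.

Path fixing on unweighted graphs originates with \citet{Lazarus}.
\citet[Proposition~3.1]{ANP} give a recent inductive exposition in terms
of infinity-harmonic functions, which also splices paths.
\citet[Lemma~3.1]{BHNS} prove uniqueness of lex-minimizers, even for
vector-valued data. They too label one vertex at a time and delete the
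edges between labeled vertices, but they select the vertex using a
lex-minimizer that is already given. Neither of these arguments yields the
running times in Theorem~\ref{thm:main}.

\section{Notation and Basic Definitions}\label{sec:notation}

\paragraph{Lexicographic Ordering.}
For $v:V\to\mathbb R$, let $\grad[v](x,y)=(v(x)-v(y))/\ell(x,y)$. We
compare two extensions by their sorted lists of absolute gradients, with
one entry per edge. Equivalently, we find the largest number that has
different multiplicities in the two lists, and prefer the extension in
which it occurs less often. So the comparison is unaffected by deleting an
edge on which the two gradients agree.

\paragraph{Terminals and Paths.}
The vertices of $T$ are \textbf{terminals}, and the others are
\textbf{free}. Paths may repeat vertices, and $\dist$ denotes
shortest-path distance. A \textbf{terminal path} $P$ has at least one edge
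and leads from a terminal $s$ to a terminal $t$, possibly equal to $s$.
Its gradient is $\nabla P=(v_0(s)-v_0(t))/\ell(P)$. An instance $(G,v_0)$
is \textbf{well-posed} if every free vertex lies on a terminal path. For
undirected graphs this says that $T$ meets every component. Define
\[
  \opt=\max\bigl(\{0\}\cup\{\nabla P : P \text{ is a terminal path}\}\bigr).
\]
The maximum exists, since only shortest paths need to be considered. A
terminal path is \textbf{tight} if $\nabla P=\opt$.

\paragraph{Envelopes.}
For $\alpha\ge0$, let
\[
  \lo_\alpha(x)=\max_{s\in T}\,\{v_0(s)-\alpha\,\dist(s,x)\},
  \qquad
  \hi_\alpha(x)=\min_{t\in T}\,\{v_0(t)+\alpha\,\dist(x,t)\}.
\]
KRSS call these $\mathsf{vHigh}$ and $\mathsf{vLow}$, respectively. Here
and below, terms that involve an infinite distance are omitted,
$\max\emptyset=-\infty$, and $\min\emptyset=+\infty$. We drop the
subscript when $\alpha=\opt$.

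Dijkstra's algorithm finds all distances from one source, in a directed or
undirected graph with non-negative lengths, in time $O(m+n\log n)$
\citep{FT}. One run computes $\hi_\alpha$: multiply all lengths by
$\alpha$, join a new source to each terminal $t$ by an edge of length
$v_0(t)-\min v_0$, and add $\min v_0$ to the resulting distances. The same
computation for $-v_0$ gives $-\lo_\alpha$.

\section{Basic Properties of Lex-Minimizers}\label{sec:basic}

The three statements of this section are proved in
Appendix~\ref{app:basic}. The first is the McShane--Whitney construction.

\begin{lemma}\label{lem:envelope}
In a well-posed instance, $\hi$ is an inf-minimizer and $\lip{\hi}=\opt$.
Every inf-minimizer $v$ satisfies $\lo\le v\le\hi$.
\end{lemma}

\begin{definition}
A free vertex $x$ is \emph{forced} if $\lo(x)=\hi(x)$. To \emph{fix} a
forced vertex is to make it a terminal with this value.
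\end{definition}

An edge between two terminals may be so steep that no vertex is forced.
This is the only obstruction.

\begin{lemma}\label{lem:forced}
Suppose a well-posed instance has a free vertex and has no edge between
two terminals. Then it has a forced vertex. Moreover, every free vertex on
a tight path is forced, and its value is given by linear interpolation
along that path.
\end{lemma}

Edges between terminals do not affect the comparison of two extensions,
and fixing a forced vertex discards no inf-minimizer. These two facts give
the next theorem.

\begin{theorem}\label{thm:rounds}
Start from a well-posed instance. While a free vertex remains, delete all
edges between terminals, and then fix any non-empty set of forced vertices
of the resulting instance. This process ends after at most $n$ iterations,
and its result is the unique lex-minimizer of the original instance.
\end{theorem}

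The steepest fixable paths of KRSS are the tight paths of the instance
left after the deletion. By Lemma~\ref{lem:forced}, their algorithm
\textsc{Meta-Lex} is therefore one way to run this process.

\section{Algorithms}\label{sec:algs}

Both minimization problems have now been reduced to computing $\opt$. This
section gives the algorithm with its complete analysis, and
Appendix~\ref{app:code} repeats it as pseudocode. The \textbf{pressure} of
a vertex $x$, free or not, is
\[
  p(x)=\max_{s\in T} q_x(s),
  \qquad\text{where}\qquad
  q_x(s)=\max_{t\in T\setminus\{s\}}
     \frac{v_0(s)-v_0(t)}{\dist(s,x)+\dist(x,t)} .
\]
The denominators are positive because $s\ne t$. Clearing them shows that,
for $\alpha\ge0$,
\begin{equation}\label{eq:test}
  q_x(s)>\alpha
  \quad\Longleftrightarrow\quad
  v_0(s)-\alpha\,\dist(s,x)>\hi_\alpha(x).
\end{equation}
(The term $t=s$ of $\hi_\alpha(x)$ is at least $v_0(s)$, so it never
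causes the right-hand inequality to hold.) Maximizing over $s$ gives
\begin{equation}\label{eq:prune}
  p(x)>\alpha
  \quad\Longleftrightarrow\quad
  \lo_\alpha(x)>\hi_\alpha(x).
\end{equation}

\subsection{The Pressure of One Vertex}\label{sec:scan}

Suppose we know the distances between $x$ and the $k$ terminals connected
to it, and we wish to replace a given $\alpha\ge0$ by
$\max\{\alpha,p(x)\}$. Compute and store the number $\hi_\alpha(x)$, and
go through the terminals in uniformly random order. For each terminal $s$,
use~\eqref{eq:test} to decide in constant time whether $q_x(s)>\alpha$. If
so, set $\alpha\leftarrow q_x(s)$ and recompute $\hi_\alpha(x)$. Both
quantities are evaluated from their definitions in time $O(k)$.

This is a running maximum, so its result is correct. The $i$th terminal
causes an update only if its value of $q_x$ is strictly the largest among
the first $i$. By symmetry this has probability at most $1/i$. The
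expected number of updates is thus at most $1+1/2+\dots+1/k$, and we have
proved the following.

\begin{lemma}\label{lem:scan}
Given $\alpha\ge0$ and the distances between $x$ and the $k$ terminals
connected to it, the pass above computes $\max\{\alpha,p(x)\}$ in expected
time $O(1+k\log(k+1))$.
\end{lemma}

\subsection{The Optimal Lipschitz Constant}\label{sec:slope}

For $S\subseteq V$, let $p_S$ denote pressure in the induced subgraph
$G[S]$ with terminals $T\cap S$. Give each vertex the weight
$w(x)=\deg_G(x)+\lceil\log_2(n+1)\rceil$, and write
$w(S)=\sum_{x\in S}w(x)$. Then $w(V)=O(m+n\log n)$, and it takes time
$O(w(S))$ to build $G[S]$ and run Dijkstra's algorithm on it.

The algorithm \textsc{Slope} begins with $S=V$ and $\alpha=0$. While
$S\ne\emptyset$, it draws $x\in S$ with probability $w(x)/w(S)$ and sets
\[
  \alpha\leftarrow\max\{\alpha,p_S(x)\},
  \qquad\text{and then}\qquad
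  S\leftarrow\{y\in S: p_S(y)>\alpha\}.
\]
Each round removes $x$ from $S$, so the loop ends. The algorithm then
returns $\alpha$.

\paragraph{Correctness.}
Every finite value of $p_S$ is the gradient of a terminal path in $G$, so
$\alpha\le\opt$ throughout. Suppose the returned value were less than
$\opt$. Then $\opt>0$, so there is a tight path $P$, and its endpoints are
distinct. Whenever $P$ lies in $G[S]$, each of its vertices has
$p_S\ge\opt>\alpha$ and survives the round. Hence $S$ never becomes empty,
a contradiction.

\paragraph{Running Time.}
A round uses one run of Dijkstra's algorithm from $x$, the pass of
Lemma~\ref{lem:scan}, and two more runs to evaluate~\eqref{eq:prune} at
all vertices of $G[S]$. Given $S$, its expected cost is $O(w(S))$. A
vertex $y$ survives only if $p_S(y)>p_S(x)$, so the next set $S'$
satisfies
\[
  \mathbb E\,[\,w(S')\mid S\,]
  \;\le\;\frac1{w(S)}\sum_{\substack{x,y\in S\\ p_S(y)>p_S(x)}} w(x)\,w(y)
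  \;\le\;\frac{w(S)}2 .
\]
The last step holds because at most one of $(x,y)$ and $(y,x)$ appears in
the sum, and no pair $(x,x)$ does. The total expected cost is therefore
$\sum_{i\ge0}O(2^{-i}w(V))=O(w(V))$. This proves the following.

\begin{theorem}\label{thm:slope}
\textsc{Slope}$(G,v_0)$ returns $\opt$ and takes expected time
$O(m+n\log n)$.
\end{theorem}

\subsection{Inf-minimization and Lex-minimization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:slope} and two further runs of Dijkstra's algorithm,
we obtain $\opt$, $\lo$ and $\hi$ in expected time $O(m+n\log n)$. By
Lemma~\ref{lem:envelope}, $\hi$ is an inf-minimizer. Comparing $\lo$ with
$\hi$ identifies the forced vertices, so the same time suffices for one
iteration of the process in Theorem~\ref{thm:rounds}. After at most $n$
iterations, that process produces the unique lex-minimizer.
\end{proof}

If a steepest fixable path is wanted, as in Theorem~4.4 of KRSS, it costs
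one more run of Dijkstra's algorithm. Take a forced vertex $x$ and
terminals $s$ and $t$ attaining $\lo(x)$ and $\hi(x)$. Since
$\lo(x)=\hi(x)$, a shortest path from $s$ to $x$ followed by one from $x$
to $t$ is tight.

\section{Directed Graphs}\label{sec:directed}

In a directed graph, paths and distances follow the edges, and $\grad$ is
replaced by $\grad^+=\max\{\grad,0\}$. The definitions and proofs above
keep track of the order of the arguments of $\dist$, so they apply as
written, with one exception. (Distances towards a vertex are computed in
the reversed graph.) The exception is the case $\opt=0$ of
Lemma~\ref{lem:forced}, whose proof reverses a path.

We therefore stop the process of Theorem~\ref{thm:rounds} as soon as
deleting the edges between terminals leaves $\opt=0$. Let $v_1$ be the
partial assignment at that point. The proof of Theorem~\ref{thm:rounds}
shows that the set of lex-minimizers has not changed. By
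Lemma~\ref{lem:envelope}, $\grad^+[\hi]$ vanishes on all remaining edges.
So the lex-minimizers are exactly the extensions of $v_1$ with this
property, and $\hi$ is one of them. On the deleted edges, the gradient is
determined by $v_1$. We obtain the following, which contains Theorems~5.1
and~5.2 of KRSS.

\begin{theorem}
The lex-minimizers of a well-posed directed instance are the extensions
$v$ of $v_1$ such that $v(x)\le v(y)$ for every edge $(x,y)$ with an
endpoint not labeled by $v_1$. They form a non-empty convex set, and they
all have the same vector $\grad^+[v]$. One of them can be computed in
expected time $O(n(m+n\log n))$, and an inf-minimizer in expected time
$O(m+n\log n)$.
\end{theorem}

\paragraph{Conclusion.}
Lex-minimization on a graph amounts to computing the optimal Lipschitz
constant at most $n$ times, each time labeling the vertices where the two
envelopes meet. Randomness enters only through \textsc{Slope}, so a
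deterministic algorithm for $\opt$ with the same running time would
derandomize all of Theorem~\ref{thm:main}.

\appendix

\section{Proofs of the Basic Properties}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Both envelopes are finite because the instance is well-posed. The
definition of $\opt$ gives
$v_0(s)-v_0(t)\le\opt(\dist(s,x)+\dist(x,t))$ for terminals $s$ and $t$,
so $\lo\le\hi$. At a terminal $t$ we also have
$\hi(t)\le v_0(t)\le\lo(t)$, so $\hi$ extends $v_0$. For an edge $(x,y)$,
the inequality $\dist(x,t)\le\ell(x,y)+\dist(y,t)$ gives
$\hi(x)-\hi(y)\le\opt\ell(x,y)$. Thus $\lip{\hi}\le\opt$.

Now let $v$ be any extension, and put $\beta=\lip{v}$. Summing along a
shortest path gives $v(x)-v(y)\le\beta\,\dist(x,y)$. Taking both $x$ and
$y$ to be terminals shows that $\beta\ge\opt$, so the optimum is $\opt$
and $\hi$ attains it. Taking one of them to be a terminal shows that
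$\lo_\beta\le v\le\hi_\beta$, and $\beta=\opt$ for an inf-minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forced}]
A tight path exists. If $\opt>0$, this holds by definition. If $\opt=0$,
go from a terminal to a free vertex and back. The second vertex of any
tight path is free, because no edge joins two terminals.

Let $x$ be any free vertex on a tight path from $s$ to $t$, dividing it
into parts of lengths $a$ and $b$. Then
\[
  v_0(s)-\opt a\;\le\;\lo(x)\;\le\;\hi(x)\;\le\;v_0(t)+\opt b .
\]
The two ends are equal by tightness. So $x$ is forced, with value
$v_0(s)-\opt a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
The instance stays well-posed. Adding terminals cannot harm this property.
Neither can the deletion, since a terminal path through a free vertex $x$
can be cut down to the part between the last terminal before $x$ and the
first terminal after it. By Lemma~\ref{lem:forced}, every iteration has a
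vertex to fix, so the process ends within $n$ iterations.

We claim that neither step changes the set of lex-minimizers. All
extensions have the same gradient on an edge between terminals, so
deleting it changes no comparison. Fixing forced vertices keeps the
extension $\hi$, and discards only extensions that differ from $\hi$ at a
forced vertex. By Lemma~\ref{lem:envelope} these are not inf-minimizers,
so each is strictly worse than $\hi$. This proves the claim. The final
instance has exactly one extension, which is therefore the unique
lex-minimizer of the original instance.
\end{proof}

\section{Description of the Algorithms}\label{app:code}

\begin{mdframed}
\textbf{Algorithm 1.} \textsc{Slope}$(G,v_0)$ returns $\opt$. Distances,
envelopes and $q_x$ are taken in $G[S]$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $S\leftarrow V$, \ $\alpha\leftarrow0$.
\item \textbf{while} $S\ne\emptyset$
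\item \quad Draw $x\in S$ with probability $w(x)/w(S)$. Compute its
  distances, and $h\leftarrow\hi_\alpha(x)$.
\item \quad \textbf{for} each $s\in T\cap S$ with $\dist(s,x)<\infty$, in
  uniformly random order
\item \qquad \textbf{if} $v_0(s)-\alpha\,\dist(s,x)>h$ \textbf{then}
  $\alpha\leftarrow q_x(s)$, \ $h\leftarrow\hi_\alpha(x)$.
\item \quad $S\leftarrow\{y\in S:\lo_\alpha(y)>\hi_\alpha(y)\}$.
\item \textbf{return} $\alpha$.
\end{enumerate}
\end{mdframed}

\begin{mdframed}
\textbf{Algorithm 2.} \textsc{Lex}$(G,v_0)$ returns the lex-minimizer of a
well-posed undirected instance.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item \textbf{while} a free vertex remains
\item \quad Delete all edges between terminals, and set
  $\alpha\leftarrow\textsc{Slope}(G,v_0)$.
\item \quad Compute $\lo_\alpha$ and $\hi_\alpha$, and fix every free
  vertex at which they agree.
\item \textbf{return} $v_0$.
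\end{enumerate}
\end{mdframed}

\end{document}
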